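\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rx}{\overline{\mathbb{R}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\PD}{\mathrm{Pdim}}
\newcommand{\Pool}{\mathrm{Pool}}
\newcommand{\rd}{\mathrm{rd}}

\title{Exact Agnostic Sample Compression of Near-Quadratic Size\\ in the Primal Pseudo-Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that every real-valued function class of pseudo-dimension $d$ has an exact agnostic sample compression scheme of size $O(d^2\log^3 d)$ for the absolute loss. Here, exact means that the reconstructed function fits the sample at least as well as every member of the class. The bound is within one logarithmic factor of the best one known for Boolean classes, and it settles the polynomial version of a problem of Attias, Hanneke, Kontorovich and Sadigurschi. It depends neither on the range of the class nor on its dual pseudo-dimension, which Kleer and Simon showed can be infinite already for $d=1$. For binary labels, we prove that the linear version of the problem is equivalent to the sample compression conjecture of Floyd and Warmuth.
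\end{abstract}

\section{Introduction}\label{sec:intro}

A sample compression scheme \cite{LW} keeps a few examples of a labeled sample, and a few extra bits, from which a good predictor for the whole sample can be rebuilt. Let $K(d)$ be the smallest size that suffices for all Boolean classes of VC-dimension $d$. Floyd and Warmuth \cite{FW} conjectured that $K(d)=O(d)$. Moran and Yehudayoff \cite{MY} bounded the size in terms of the primal and the dual VC-dimension, which gives $K(d)\le 2^{O(d)}$ by Assouad's inequality \cite{Assouad}. Cai et al.\ \cite{Cai} recently proved
\begin{equation}\label{eq:cai}
K(d)=O(d^2\log^2 d).
\end{equation}

For a real-valued class $F$, a sample $(y_1,z_1),\dots,(y_n,z_n)$ need not be fitted by any member of $F$. An \emph{exact agnostic} scheme for the absolute loss must rebuild, from every sample, a function $h$ with
\begin{equation}\label{eq:exact}
\sum_{i=1}^n|h(y_i)-z_i|\le\inf_{f\in F}\sum_{i=1}^n|f(y_i)-z_i| .
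\end{equation}
Attias, Hanneke, Kontorovich and Sadigurschi \cite{AHKS} gave such a scheme for linear regression. They asked whether every class has one whose size is its pseudo-dimension. The question is restated in \cite{AHR} with size $O(d)$. The general agnostic schemes in \cite{DMY,AHKS,AHR,ZYW} allow an additive error in \eqref{eq:exact}, and their size bounds grow as this error tends to zero. In the realizable case, a near-quadratic bound for approximate compression is noted in \cite{Cai}.

Duality suggests a way to obtain \eqref{eq:exact}, at least for $[0,1]$-valued classes and labels in $\{0,1\}$. If the \emph{dual} pseudo-dimension is finite, then the level sets of the class have finite VC-dimension. Every function is the average of its level sets, so it suffices to compress the best level set. However, Kleer and Simon \cite{KS} showed that Assouad's inequality has no analogue for the pseudo-dimension: the primal can be $1$ while the dual is infinite. We show that their construction in fact rules out averaging over any fixed class of finite VC-dimension (Theorem~\ref{th:hull}).

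Our main result is that the primal dimension nevertheless suffices, at almost the Boolean price. Every class of pseudo-dimension $d$ has an exact agnostic scheme of size
\begin{equation}\label{eq:main}
O(d^2\log^3 d),
\end{equation}
for arbitrary real labels (Theorem~\ref{th:main}). The same decoder also serves the quantile losses, the hinge loss and the $\ell_p$-losses with $p\le 1$. For binary labels we determine the optimal size to be $\Theta(K(d))$ (Corollary~\ref{cor:equiv}). For $1<p<\infty$, where bounded exact schemes do not exist in general \cite{DMY,AHKS}, we get arbitrarily small relative error (Theorem~\ref{th:relative}).

\begin{remark}
We do not prove the linear bound. Since exact schemes include Boolean ones, lowering the exponent $2$ in \eqref{eq:main} would also lower it in \eqref{eq:cai}. Our schemes are not claimed to be efficient, and their output may lie outside the class.
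\end{remark}

\noindent\textit{Outline.} Section~\ref{sec:prelim} fixes the notation and the compression model. Section~\ref{sec:known} collects the earlier results that we use. Our theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$, $[k]_0=\{0,\dots,k\}$, $\Rx=[-\infty,\infty]$ and $\log t=\log_2\max\{t,2\}$. All implied constants are absolute. As in \cite{KS}, a function class is given by a matrix $A:X\times Y\to\R$. Its \emph{rows} are the functions $A(x,\cdot)$, and the elements of $Y$ are its \emph{columns}.

\begin{definition}[Dimensions]
A finite set $J\subseteq Y$ is \emph{P-shattered} if there are thresholds $t:J\to\R$ such that each subset of $J$ has the form $\{y\in J: f(y)\ge t(y)\}$ for some row $f$. The \emph{pseudo-dimension} $\PD(A)$ is the supremum of the sizes of such sets. The \emph{dual pseudo-dimension} is $\PD^*(A)=\PD(A^\top)$. For Boolean matrices these are denoted by $\VC(A)$ and $\VC^*(A)$.
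\end{definition}

\begin{remark}\label{rem:order}
A set $J$ is P-shattered iff there are rows $f_\beta$, $\beta\in\{0,1\}^J$, such that $f_\beta(y)<f_{\beta'}(y)$ whenever $\beta(y)<\beta'(y)$. These are finitely many strict inequalities. Hence the pseudo-dimension does not increase if we negate $A$, apply a nondecreasing map to each column, or add all pointwise limits of rows in $\Rx^Y$. Moreover, the Boolean matrices $\one[f(y)\ge t]$ and $\one[f(y)>t]$, with rows $f$ and columns $(y,t)$, have VC-dimension at most $\PD(A)$. Indeed, a shattered set cannot contain two pairs with the same $y$.
\end{remark}

A \emph{sample} $S$ is a nonempty finite sequence of \emph{examples} $(y_i,z_i)\in Y\times\R$. A column may occur several times, with different labels. For a loss $L:\R\times\R\to[0,\infty)$, we put $L(h,S)=\sum_i L(h(y_i),z_i)$.

\begin{definition}[Compression schemes]
A \emph{message} consists of a finite unordered set of examples and a bit string. Its \emph{size} is the number of examples plus the number of bits. It is \emph{drawn from} $S$ if all its examples occur in $S$. A \emph{decoder} maps messages to functions on $Y$. A real-valued decoder is an \emph{exact scheme of size $k$} for $A$ and $L$ if, for every sample $S$, some message of size at most $k$ drawn from $S$ decodes to a function $h$ with
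\[
L(h,S)\le L(f,S)\quad\text{for every row } f .
\]
\end{definition}

The number $K(d)$ is the least $k$ such that every Boolean matrix of VC-dimension at most $d$ has a Boolean-valued decoder with the following property: every sample labeled by a row is fitted without error from a message of size at most $k$ drawn from it. We always assume $d\ge1$.

\begin{definition}[Side-concave losses]
A loss $L$ is \emph{side-concave} if, for every $z$, the function $L(\cdot,z)$ is concave and nonincreasing on $(-\infty,z]$, and concave and nondecreasing on $[z,\infty)$.
\end{definition}

Examples are $|w-z|^p$ for $0<p\le1$, the quantile (pinball) losses, the zero-one loss, and the hinge loss with labels $\pm1$.

\begin{remark}\label{rem:messages}
Decoders may depend on $A$ but not on the sample. We fix a linear order on $Y\times\R$ and make all other arbitrary choices in advance. To send a column means to send some example with that column. A constant number of messages can be merged with a constant-factor increase in total size, by marking the parts to which each example belongs. A sequence of $s$ examples can be sent in size $O(s\log s)$.
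\end{remark}

\section{Known relations}\label{sec:known}

\subsection{Primal and dual dimension}

Assouad \cite{Assouad} proved that every Boolean matrix $B$ satisfies
\begin{equation}\label{eq:assouad}
\VC^*(B)<2^{\VC(B)+1}.
\end{equation}
Let $A$ have entries in $[0,1]$. By Remark~\ref{rem:order} for $A^\top$ and \eqref{eq:assouad}, the level sets $\{y:f(y)\ge t\}$ of its rows have VC-dimension below $2^{\PD^*(A)+1}$. Since
\begin{equation}\label{eq:layer}
f=\int_0^1\one[f\ge t]\,dt ,
\end{equation}
a finite dual dimension places all rows in the closed convex hull of one class of finite VC-dimension; compare Dudley \cite{Dudley}. The hypothesis does not follow from a bound on the primal dimension.

\begin{theorem}[\cite{KS}]
There is a matrix $A$ with entries in $[0,1]$, $\PD(A)=1$ and $\PD^*(A)=\infty$.
\end{theorem}

\subsection{Compressing matrices with finitely many values}

\begin{theorem}[\cite{Cai}]\label{th:cai}
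$K(d)=O(d^2\log^2 d)$.
\end{theorem}

The next lemma is the threshold reduction of \cite{AHR}, in the form that we need.

\begin{lemma}\label{lem:finite}
Let $A:X\times Y\to[q]_0$ satisfy $\PD(A)\le d$, and let $K=K(d)$. To each set $T$ of at most $K$ columns one can assign a family $\mathcal G(T)$ of at most $(22q)^K$ functions $Y\to[q]_0$ such that the following holds. For every row $f$ and finite $J\subseteq Y$, there is such a set $T\subseteq J$ for which some member of $\mathcal G(T)$ equals $f$ on $J$. In particular, this member can be sent in size $O(K\log q)$.
\end{lemma}

\begin{proof}
Take a decoder of size $K$ for the matrix $\one[f(y)\ge t]$ with columns $Y\times[q]$. Let $\mathcal G(T)$ consist of the functions $\sum_{t\in[q]}h(\cdot,t)$, where $h$ is decoded from a message of size at most $K$ with examples in $(T\times[q])\times\{0,1\}$. There are at most $(2eq)^K2^{K+1}\le(22q)^K$ such messages. Now compress the sample $J\times[q]$ labeled according to $f$.
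\end{proof}

\subsection{Sampling and voting}

\begin{theorem}\label{th:vc}
Let $\mathcal C$ be a family of subsets of a finite set, of VC-dimension at most $d$, and let $p$ be a distribution on that set.
\begin{enumerate}
\item \textup{(\cite{Sauer})} On any $w$ points, $\mathcal C$ has at most $(w+1)^d$ traces, and at most $(ew/d)^d$ if $w\ge d$.
\item \textup{(\cite{Tal94})} The empirical distribution $\hat p$ of $m$ independent draws from $p$ satisfies
$\E\max_{C\in\mathcal C}|\hat p(C)-p(C)|=O(\sqrt{d/m})$.
\item \textup{(\cite{BEHW})} For $Q\ge2$, some set of $O(dQ\log Q)$ points meets every $C\in\mathcal C$ with $p(C)\ge1/Q$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\cite{ABKKW}]\label{th:majority}
Let $m$ be odd, and let $m$ linear orders on a finite set $V$ be given. There is a set $D\subseteq V$ of size $O(m\log m)$ such that, for every $v\in V\setminus D$, some element of $D$ precedes $v$ in more than half of the orders.
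\end{theorem}

\section{Our results}\label{sec:results}

We begin with the bound announced in \eqref{eq:main}.

\begin{theorem}\label{th:main}
Let $A:X\times Y\to\R$ satisfy $\PD(A)\le d$. There is one decoder which is an exact scheme of size $O(d^2\log^3 d)$ for $A$ and every side-concave loss.
\end{theorem}

A counting argument gives a converse for each individual matrix. The pseudo-dimension thus determines the optimal size of every class up to a near-quadratic gap.

\begin{theorem}\label{th:lower}
Every exact scheme for $A$ and the absolute loss has size at least $\PD(A)/9$.
\end{theorem}

If the labels come from a fixed finite set, any future improvement of Theorem~\ref{th:cai} carries over to regression. The entries of the matrix are still arbitrary reals.

\begin{theorem}\label{th:labels}
Let $A:X\times Y\to\R$ satisfy $\PD(A)\le d$, and let $Z\subseteq\R$ have $q$ elements. On samples with labels in $Z$, there is an exact scheme of size $O(K(d)\log q)$ for $A$ and every side-concave loss.
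\end{theorem}

Conversely, an exact scheme for a Boolean matrix and the absolute loss fits every sample labeled by a row. This yields the following equivalence.

\begin{corollary}\label{cor:equiv}
For the absolute loss and labels in $\{0,1\}$, the least size of an exact scheme that suffices for all real matrices of pseudo-dimension at most $d$ is $\Theta(K(d))$. It is $O(d)$ if and only if the conjecture of Floyd and Warmuth holds.
\end{corollary}

The next result covers all $\ell_p$-norms of the residuals at once.

\begin{theorem}\label{th:relative}
Let $A:X\times Y\to\R$ satisfy $\PD(A)\le d$, and let $0<\varepsilon\le1$. There is a decoder such that, for every sample $S$ and row $f$, some message of size $O(d^2\log^2 d\cdot\log(d/\varepsilon))$ drawn from $S$ decodes to a function $h$ with
\[
|h(y)-z|\le(1+\varepsilon)\,|f(y)-z|\quad\text{for every example $(y,z)$ of $S$.}
\]
\end{theorem}

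Two structural theorems underlie these upper bounds. Given $S$ and a row $f$, let $J$ be the set of columns of $S$. For $y\in J$, let
\[
a(y)=\max\{z:(y,z)\in S,\ z\le f(y)\},\qquad b(y)=\min\{z:(y,z)\in S,\ z\ge f(y)\},
\]
where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. The first theorem encloses $f$ between two functions without crossing a label. The difficulty is that the values of $f$ cannot be sent, while they may be arbitrarily close to the labels.

\begin{theorem}[Envelopes]\label{th:envelope}
Let $A:X\times Y\to\R$ satisfy $\PD(A)\le d$. There is a decoder such that, for every $S$ and $f$, two messages of size $O(d^2\log^3d)$ drawn from $S$ decode to functions $\ell,u:Y\to\Rx$ with
\begin{equation}\label{eq:envelope}
a\le \ell\le f\le u\le b\quad\text{on }J .
\end{equation}
\end{theorem}

The second theorem replaces \eqref{eq:layer} when the dual dimension is infinite.

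\begin{theorem}[Rounding]\label{th:rounding}
Let $A:X\times Y\to[0,1]$ satisfy $\PD(A)\le d$. There is a Boolean-valued decoder such that, on every finite $J\subseteq Y$, every row equals a convex combination of functions decoded from messages of size $O(K(d))$. These messages use only bits and columns from $J$.
\end{theorem}

In this theorem, the Boolean functions cannot in general be taken from one class of finite VC-dimension. In the terminology of \cite{Dudley}, a bounded VC-subgraph class need not be a VC-hull class.

\begin{theorem}\label{th:hull}
There is a matrix $A:X\times Y\to[0,1]$ with $\PD(A)=1$ and the following property. For every Boolean matrix $B$ with columns $Y$ and $\VC(B)<\infty$, and every $M\ge1$, some row of $A$ is not a pointwise limit of combinations $\sum_c\alpha_cc$ of rows of $B$ with $\sum_c|\alpha_c|\le M$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

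Sections~\ref{sub:tools} and~\ref{sub:envelope} establish Theorem~\ref{th:envelope}, and Section~\ref{sub:rounding} establishes Theorem~\ref{th:rounding}. The schemes are assembled in Section~\ref{sub:schemes}. The two negative results are proved in Section~\ref{sub:negative}.

\subsection{Preliminaries for the envelope construction}\label{sub:tools}

We will need about $d^2$ real thresholds, each specified by a tuple of $O(d)$ examples. Sending the tuples separately would give a cubic bound. The following lemma lets them share almost all their entries. It is in the spirit of Talagrand's inequalities for product spaces \cite{Tal95} and of the spread lemma \cite{ALWZ}, but has a short direct proof.

\begin{lemma}[Sharing]\label{lem:sharing}
Let $p$ be a distribution on a finite set $J$, and let $E_1,\dots,E_n\subseteq J^m$ satisfy $p^m(E_i)\ge\eta>0$. There is a set $U\subseteq J$ with $|U|\le4m+n\log_2(1/\eta)$ such that $U^m$ meets every $E_i$.
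\end{lemma}

\begin{proof}
We may assume that $p$ has full support. We build $n$ tuples in parallel, one coordinate at a time. For each coordinate we select four \emph{shared} elements. Each tuple takes either one of them or a \emph{private} element. Let $P_i$ be the conditional probability of $E_i$ given the current prefix of tuple $i$, and let $k_i$ count the private elements in this prefix. We maintain
\begin{equation}\label{eq:invariant}
\prod_{i=1}^nP_i\,2^{-k_i}\ge\eta^n .
\end{equation}
This holds at the start. At the end every $P_i$ is $0$ or $1$, so \eqref{eq:invariant} gives $P_i=1$ for all $i$ and $\sum_ik_i\le n\log_2(1/\eta)$. The lemma follows.

Consider the next coordinate. Let $h_i(y)$ be the factor by which $P_i$ changes if $y$ is appended, so that $\E_ph_i=1$. Draw the shared elements $y_1,\dots,y_4$ independently from $p$. The best choice for tuple $i$ multiplies $P_i2^{-k_i}$ by
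\[
\Gamma_i=\max\Big\{h_i(y_1),\dots,h_i(y_4),\ \tfrac12\max_{y\in J}h_i(y)\Big\}\ge\tfrac12 .
\]
It suffices to show $\E\ln\Gamma_i\ge0$ for each $i$, because then some draw has $\prod_i\Gamma_i\ge1$.

If $\max h_i\ge2$, then $\Gamma_i\ge1$. Otherwise $\xi=h_i-1$ takes values in $[-1,1]$. Let $\zeta=\max_{k\in[4]}\xi(y_k)$, and denote positive and negative parts by subscripts. From $\Gamma_i\ge\max\{1/2,1+\zeta\}$ we get
\[
\ln\Gamma_i\ge\tfrac12\zeta_+-2\zeta_- .
\]
Put $\rho=p(\xi\le0)$ and $\alpha=\E\xi_+=\E\xi_-$. Considering the draws in which exactly one $\xi(y_k)$ is positive, we see that $\E\zeta_+\ge4\rho^3\alpha$. On the other hand, $\zeta_-\le\xi_-(y_1)$, and $\zeta_-$ vanishes unless $\xi(y_2),\xi(y_3),\xi(y_4)\le0$. So $\E\zeta_-\le\rho^3\alpha$, and $\E\ln\Gamma_i\ge0$.
\end{proof}

Let $F$ be the closure of the set of rows of $A$ in the compact space $\Rx^Y$. By Remark~\ref{rem:order}, its pseudo-dimension is at most $d$. We fix an odd $m=O(d)$ for which the expectation in Theorem~\ref{th:vc}(2) is at most $1/610$.

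\begin{lemma}\label{lem:committee}
For $T=((y_1,a_1),\dots,(y_m,a_m))\in(Y\times\Rx)^m$, let $V=\{g\in F:g(y_i)\ge a_i\text{ for all }i\}$. There is a set $D(T)\subseteq V$ of size $O(m\log m)$ such that, for every $f\in V$, some $g\in D(T)$ satisfies $g(y_i)\le f(y_i)$ for at least $m/2$ indices $i$.
\end{lemma}

\begin{proof}
Assume $V\ne\emptyset$, and let $k$ be the size bound of Theorem~\ref{th:majority}. For $f\in V$, the $k$-tuples that contain a suitable $g$ form a closed subset of the compact space $V^k$. Any finitely many of these subsets intersect. To see this, order the finitely many functions $f$ by their values at each $y_i$, break ties arbitrarily, and apply Theorem~\ref{th:majority}. By compactness, some tuple lies in all of them.
\end{proof}

The sets $D(T)$ are fixed in advance. Now fix a sample $S$ and a row $f$, and define $J$ and $a$ as in Section~\ref{sec:results}. For $\yy\in J^m$, write $D(\yy)$ for $D((y_i,a(y_i))_{i\in[m]})$. Since $f\ge a$ on $J$, Lemma~\ref{lem:committee} provides a function $g_\yy\in D(\yy)$ for $f$.

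A minimax argument would now give a good mixture of the functions $g_\yy$. Lemma~\ref{lem:sharing} requires $\yy$ to have a product distribution, so we use Nash's fixed-point argument \cite{Nash} instead.

\begin{lemma}\label{lem:product}
There is a distribution $p$ on $J$ such that the law $\pi$ of $g_\yy$, for $\yy\sim p^m$, satisfies
\[
\pi\{g:g(y)\le f(y)\}\ge0.4\quad\text{and}\quad\pi\{g:g(y)<a(y)\}\le0.01\quad\text{for all }y\in J .
\]
\end{lemma}

\begin{proof}
Define the function
\[
v(p,y)=\Pr_{\yy\sim p^m}[g_\yy(y)\le f(y)]-60\Pr_{\yy\sim p^m}[g_\yy(y)<a(y)],
\]
which is continuous in $p$. As $g$ ranges over $F$, the subsets $\{g\le f\}$ and $\{g<a\}$ of $J$ form two families of VC-dimension at most $d$. For $g=g_\yy$, their empirical measures under $\yy$ are at least $1/2$ and equal to $0$, respectively. By the choice of $m$,
\begin{equation}\label{eq:average}
\sum_{y\in J}p(y)v(p,y)\ge\frac12-\frac{61}{610}=0.4\quad\text{for every }p .
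\end{equation}
Let $\sigma_p(y)=\max\{0,\,0.4-v(p,y)\}$. By Brouwer's theorem, the map $p\mapsto(p+\sigma_p)/(1+\|\sigma_p\|_1)$ has a fixed point $p$. There, $\sigma_p=\|\sigma_p\|_1\,p$. If $\sigma_p\ne0$, then $v(p,\cdot)<0.4$ on the support of $p$, contrary to \eqref{eq:average}. Hence $v(p,y)\ge0.4$ for all $y$, which implies both inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{th:envelope}}\label{sub:envelope}

It is enough to construct $\ell$, since $u$ is obtained by negating the matrix and the labels. We first replace $\pi$ by a similar distribution on a finite set that the decoder can determine. The pools, the rank game and the entropy count used for this are due to Cai et al.\ \cite{Cai}, as is the final use of multiplicative weights. Their argument needs to send the points it selects, and here these are thresholds that do not occur in the sample. We therefore run it on \emph{intervals} of thresholds, and use Lemma~\ref{lem:sharing} to find a cheap threshold in each interval.

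\paragraph{Tests and pools.}
A \emph{test} is a pair $(y,t)\in Y\times\Rx$. Its outcome on $g\in F$ records whether $g(y)$ is smaller than, equal to, or larger than $t$. A set $W$ of $w$ tests partitions $F$ into \emph{cells} of functions with equal outcomes. By Remark~\ref{rem:order} and Theorem~\ref{th:vc}(1), there are at most $(w+1)^{2d}$ cells, and at most $(ew/d)^{2d}$ if $w\ge d$.

Fix in advance a well-order $\prec$ of $F$. Let $\Pool(W)$ consist of the first element of each cell. If $W\subseteq W'$, then $\Pool(W)\subseteq\Pool(W')$. For $U\subseteq J$, put
\[
W(U)=\{(y,a(y)):y\in U\}\ \cup\ \{(y,g(y)):y\in U,\ \yy\in U^m,\ g\in D(\yy)\}.
\]
A message of size $O(|U|)$ determines $U$ and $a|_U$, with one bit per column marking the case $a(y)=-\infty$. It therefore determines $\Pool(W(U))$.

Let $G$ be the finite set consisting of $\Pool(W(J))$ and the support of $\pi$. For a distribution $\mu$ on $G$, let $H(\mu,W)$ be the entropy, in natural units, of the masses that $\mu$ gives to the cells of $W$.

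\paragraph{Windows and penalties.}
Let $R$ be the least positive integer with
\begin{equation}\label{eq:rounds}
R/200>2d\ln(800R^2+1),
\end{equation}
so that $R=O(d\log d)$. Put $Q=800R$ and $\delta=8/Q$. For $y\in J$ and $j\in[Q]_0$, let
\[
t_j(y)=\min\Big\{t\in\Rx:\ \pi\{g:g(y)\le t\}\ge\frac15+\frac{j}{5Q}\Big\}.
\]
Lemma~\ref{lem:product} gives $t_Q(y)\le f(y)$. By the definition of these quantiles,
\begin{equation}\label{eq:mass}
\pi\{g:t_{j-1}(y)\le g(y)\le t_j(y)\}\ge\frac1{5Q}\quad\text{for }j\in[Q].
\end{equation}
The \emph{windows} are the pairs $(y,[t_{j-1}(y),t_j(y)])$ and $(y,[a(y),a(y)])$, for $y\in J$ and $j\in[Q]$. A test \emph{from} the window $(y,I)$ is a pair $(y,t)$ with $t\in I$.

\medskip
\noindent\textbf{Claim 1:} For any $n$ windows there is a set $U\subseteq J$ of size $O(d+n\log d)$ such that $W(U)$ contains a test from each of them.
\begin{proof}
For a window $(y,I)$ of the first kind, the event $\{\yy:g_\yy(y)\in I\}$ has $p^m$-measure at least $1/(5Q)$ by \eqref{eq:mass}. Apply Lemma~\ref{lem:sharing} to these events, and add the columns of all $n$ windows to the resulting set.
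\end{proof}

A window $(y,[s,t])$ \emph{separates} two functions if they can be named $g,g'$ so that $g(y)\le s\le t\le g'(y)$ and $g(y)\ne g'(y)$. In that case, every test from the window has different outcomes on them. With each $y\in J$ we associate two \emph{penalties} $G\to[0,1]$, namely
\[
\psi_y^-(g)=\one[g(y)<a(y)],\qquad\psi_y^+(g)=\frac1Q\,\big|\{j\in[Q]:g(y)>t_j(y)\}\big| .
\]
We have $\E_\pi\psi^-_y\le0.01$ and $\E_\pi\psi_y^+\le0.8$. Also, $\psi_y^+(g)=1$ whenever $g(y)>f(y)$.

\medskip
\noindent\textbf{Claim 2:} For every penalty $\psi$ there is a random window which separates any given $g,g'\in G$ with probability at least $|\psi(g)-\psi(g')|-1/Q$.
\begin{proof}
For $\psi_y^-$, take $(y,[a(y),a(y)])$. For $\psi^+_y$, take $(y,[t_{j-1}(y),t_j(y)])$ with $j$ uniform in $[Q]$. Suppose $g(y)<g'(y)$. The indices $j\in[Q]$ with $g(y)\le t_j(y)<g'(y)$ are consecutive, and there are $Q|\psi_y^+(g)-\psi_y^+(g')|$ of them. All of them, except possibly the first, give separating windows.
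\end{proof}

\begin{lemma}\label{lem:round}
Let $W\subseteq W(J)$, and let $\mu$ be a distribution on $G$. There is a distribution $\mu'$ on $G$ such that $\E_{\mu'}\psi\le\E_\mu\psi+\delta$ for every penalty $\psi$, and one of the following holds.
\begin{enumerate}
\item[(a)] There are at most $Q$ windows such that $H(\mu',W\cup W')\ge H(\mu,W)+1/200$ whenever $W'\subseteq W(J)$ contains a test from each.
\item[(b)] There are $O(dQ\log Q)$ windows such that $\mu'(\Pool(W\cup W'))\ge0.98$ whenever $W'\subseteq W(J)$ contains a test from each.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $[g]$ be the part of the $W$-cell of $g$ that lies in $G$. We ignore cells of $\mu$-mass zero. Let $\Delta$ be the polytope of distributions $\nu$ on $G$ that have the same cell masses as $\mu$ and satisfy $\E_\nu\psi\le\E_\mu\psi+\delta$ for all penalties. For $\nu\in\Delta$, define the rank
\[
r_\nu(g)=\frac{\nu\{g'\in[g]:g'\prec g\}+\nu(g)/2}{\mu([g])}.
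\]
The expression $\E_{\nu'}r_\nu$ is bilinear in $(\nu',\nu)$, and equals $1/2$ if $\nu'=\nu$. By the minimax theorem, there is $\mu'\in\Delta$ such that $r=r_{\mu'}$ satisfies $\E_\nu r\ge1/2$ for all $\nu\in\Delta$. Thus $\mu'$ minimizes $\E_\nu r$ over $\Delta$.

Linear programming duality gives multipliers $\lambda_\psi\ge0$, positive only where $\E_{\mu'}\psi=\E_\mu\psi+\delta$, such that $\mu'$ minimizes $\E_\nu[r+\sum_\psi\lambda_\psi\psi]$ among all distributions with the prescribed cell masses. Comparing with $\nu=\mu$ yields $1/2+\delta\sum_\psi\lambda_\psi\le1$, that is, $\sum_\psi\lambda_\psi\le1/(2\delta)$. Minimality also shows that every $g$ in the support of $\mu'$ minimizes $r+\sum_\psi\lambda_\psi\psi$ on $[g]$. Hence
\[
r(g)-r(g')\le\sum_\psi\lambda_\psi|\psi(g)-\psi(g')|\quad\text{for all }g'\in[g].
\]
Draw a penalty with probability proportional to $\lambda_\psi$ (arbitrarily if all multipliers vanish), and then a window as in Claim~2. Since $2\delta/8-1/Q=1/Q$, we obtain
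\begin{equation}\label{eq:separate}
\Pr[\text{the window separates }g,g']\ge\frac1Q
\quad\text{if }\mu'(g)>0,\ g'\in[g],\ r(g)-r(g')\ge\frac18 .
\end{equation}
Call a function $g$ in the support of $\mu'$ \emph{heavy} if $\mu'(g)>\mu'([g])/2$, and \emph{light} otherwise.

\begin{description}
\item[Case 1:] The light functions have total mass at least $0.02$.

Fix a light $g$. Lay out the conditional masses on $[g]$ as consecutive subintervals of $[0,1]$, in the order $\prec$. The ranks are the midpoints of these intervals. If $g'\ne g$ and $|r(g')-r(g)|<1/8$, then the interval of $g'$ lies on one side of $r(g)$, and hence inside $[r(g)-1/4,r(g)+1/4]$. The interval of $g$ lies there too, as $g$ is light. So at least half of the mass of $[g]$ is on functions whose rank differs from $r(g)$ by at least $1/8$.

Draw $Q$ independent windows. By \eqref{eq:separate}, each of these functions is separated from $g$ with probability at least $1-1/e>1/2$. Let $\theta(g)$ be the conditional mass of the functions in $[g]$ that no drawn window separates from $g$. Then $\E\,\theta(g)\le3/4$, and Jensen's inequality gives $\E[-\ln\theta(g)]\ge\ln(4/3)$. For heavy $g$ we still have $-\ln\theta(g)\ge0$. Thus some draw satisfies
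\[
-\sum_g\mu'(g)\ln\theta(g)\ge0.02\ln(4/3)>1/200 .
\]
Whichever tests are taken from its windows, the new cell of $g$ has conditional mass at most $\theta(g)$. The left-hand side is therefore a lower bound on $H(\mu',W\cup W')-H(\mu',W)$. As $H(\mu',W)=H(\mu,W)$, this proves (a).

\item[Case 2:] The heavy functions have total mass at least $0.98$.

For each pair $g,g'\in G$, consider the set of windows that separate it. On $w\ge d$ windows, this set is determined by the outcomes of $g$ and $g'$ at the at most $2w$ endpoints. So there are at most $(2ew/d)^{4d}$ traces, and these sets have VC-dimension $O(d)$. By Theorem~\ref{th:vc}(3), some $O(dQ\log Q)$ windows separate all the pairs occurring in \eqref{eq:separate}.

Let $g$ be heavy. Every $g'\in[g]$ with $g'\prec g$ has $r(g)-r(g')>1/4$, so it is separated from $g$. Thus $g$ is the first element of $G$ in its $(W\cup W')$-cell. The first element of $F$ in that cell belongs to $\Pool(W(J))\subseteq G$, so it equals $g$. This proves (b). \qedhere
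\end{description}
\end{proof}

\paragraph{Sending a pool.}
Start with $\mu=\pi$ and $W=\emptyset$. In each round, apply Lemma~\ref{lem:round}, use Claim~1 to choose one test from each window, add these tests to $W$, and replace $\mu$ by $\mu'$. Stop after the first round of type (b). After $R$ rounds of type (a) we would have at most $800R^2$ tests and entropy at least $R/200$, which contradicts \eqref{eq:rounds}. So there are at most $R$ rounds.

Let $U$ be the union of the sets supplied by Claim~1, and let $P=\Pool(W(U))$. Then
\[
|U|=R\cdot O(d+Q\log d)+O(dQ\log Q\log d)=O(d^2\log^3d).
\]
Since $|W(U)|\le|U|^{m+1}\cdot O(m\log m)$, we also have
\[
\ln|P|\le2d\ln(|W(U)|+1)=O(d^2\log d).
\]
Each expected penalty has grown by at most $R\delta=0.01$. The final distribution gives mass at least $0.98$ to $P$. Conditioning it on $P$ changes each expected penalty by at most $0.02$. We obtain a distribution $\mu^*$ on $P$ with
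\begin{equation}\label{eq:star}
\mu^*\{g:g(y)\ge a(y)\}\ge0.95\quad\text{and}\quad\mu^*\{g:g(y)\le f(y)\}\ge0.15\quad\text{for all }y\in J .
\end{equation}

\paragraph{Sending the envelope.}
Let $\omega$ be a distribution on $P$, initially uniform, and put
\[
\ell_\omega(y)=\min\{t\in\Rx:\omega\{g:g(y)\le t\}\ge0.1\}.
\]
If $a\le\ell_\omega\le f$ on $J$, we stop and take $\ell=\ell_\omega$. Otherwise we pick a column $y\in J$ where this fails, and define a set $C\subseteq P$ as follows.
\begin{itemize}
\item If $\ell_\omega(y)<a(y)$, let $C=\{g:g(y)>\ell_\omega(y)\}$. Then $\omega(C)\le0.9$, while $\mu^*(C)\ge0.95$ by \eqref{eq:star}.
\item If $\ell_\omega(y)>f(y)$, let $C=\{g:g(y)<\ell_\omega(y)\}$. Then $\omega(C)\le0.1$, while $\mu^*(C)\ge0.15$ by \eqref{eq:star}.
\end{itemize}
We multiply $\omega$ by $e^{1/5}$ on $C$ and renormalize. By Hoeffding's lemma, the logarithm of the normalizing factor is at most $\omega(C)/5+1/200$. The relative entropy of $\mu^*$ with respect to $\omega$ thus drops by at least
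\[
\frac{\mu^*(C)-\omega(C)}5-\frac1{200}\ge\frac1{200}.
\]
It is nonnegative and initially at most $\ln|P|$. So there are $O(d^2\log d)$ updates.

We send $U$, $a|_U$ and the sequence of picked columns, each with one bit telling which case occurred. This lets the decoder compute $P$, repeat the updates and output $\ell$. By Remark~\ref{rem:messages}, the total size is $O(d^2\log^3d)$. \qed

\subsection{Proof of Theorem~\ref{th:rounding}}\label{sub:rounding}

We will expand a row into binary digits. By Lemma~\ref{lem:finite}, digit $j$ can be described with $O(jK(d))$ bits, a number that is unbounded in $j$. The next lemma removes these bits by splitting the digit into several summands. This is affordable because the digit has weight $2^{-j}$.

\begin{lemma}\label{lem:index}
Let $c_1,c_2,\dots$ be Boolean functions on $Y$, and let $s\ge2$ be an integer. There is a Boolean-valued decoder with the following property. If $J\subseteq Y$ is finite and $M,N$ are positive integers with $M^{s-1}\ge4sN^3$, then $c_N$ equals on $J$ a sum of at most $M$ functions, each decoded from $O(s)$ bits and $O(s)$ columns of $J$.
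\end{lemma}

\begin{proof}
We may assume that $M=M(N)$ is the least admissible integer. The \emph{$i$-type} of a column $y$ is $(c_1(y),\dots,c_i(y))\in\{0,1\}^i$.

For each $i\ge1$ we fix a coloring $\chi_i$ of the $s$-element subsets of $\{0,1\}^i$ by positive integers. We require that, for all $N\ge i$, every set of $sM(N)$ vectors contains a subset of color $N$. To see that such a coloring exists, color independently, using color $N$ with probability $1/(N(N+1))\ge1/(2N^2)$. A set of $sM$ vectors has at least $M^s$ subsets of size $s$. So the requirement fails for a given $N$ with probability at most
\[
2^{NsM}\exp\big(-M^s/(2N^2)\big)\le2^{NsM}e^{-2NsM}\le e^{-N},
\]
and $\sum_{N\ge1}e^{-N}<1$.

Now let $J$ and $N$ be given. Let $i\in[N]_0$ be minimal such that columns of $J$ with equal $i$-types have equal $N$-types. If $i=0$, then $c_N$ is constant on $J$, and one bit suffices. Otherwise there are two columns in $J$ for which $c_i$ is the first function that distinguishes them. We include this pair in every message, so the decoder knows $i$.
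\begin{description}
\item[Case 1:] At least $sM$ different $i$-types occur in $J$. \\
Send $s$ columns whose $i$-types form a set of color $N$. The decoder evaluates $\chi_i$ and outputs $c_N$.
\item[Case 2:] Fewer than $sM$ different $i$-types occur in $J$. \\
On $J$, the value of $c_N$ depends only on the $i$-type. Split the types with value $1$ into at most $M$ groups of size at most $s$. For each group, form a message with one column of each of its types. The decoder outputs the indicator of the columns having one of these types. On $J$, the indicators sum to $c_N$. \qedhere
\end{description}
\end{proof}

For an integer $q\ge1$, define the nondecreasing map $\rd_q:[0,1]\to[q]_0$ by
\[
\rd_q(t)=\begin{cases}\lfloor qt\rfloor&\text{if }t<1/2,\\ \lceil qt\rceil&\text{if }t\ge1/2.\end{cases}
\]
Let $K=K(d)$. For $j\ge1$, let $\mathcal G_j(T)$ be the families that Lemma~\ref{lem:finite} provides for the matrix $\rd_{2^j}(A)$. Each has at most $2^{6jK}$ members. For each $T$, form one sequence of Boolean functions by listing, for $j=1,2,\dots$ in turn, the functions
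\begin{equation}\label{eq:list}
\min\{g,2^j-g\}\bmod2,\qquad g\in\mathcal G_j(T).
\end{equation}
The functions from level $j$ have index at most $2^{7jK}$. For each of these sequences, fix a decoder from Lemma~\ref{lem:index} with $s=60K$.

Let $f$ be a row and $J$ a finite set of columns. Put $\beta=\one[f\ge1/2]$ and $\varphi=|f-\beta|$, so that $0\le\varphi\le1/2$. With $\varphi_j=\lfloor2^j\varphi\rfloor\bmod2$, we have
\begin{equation}\label{eq:digits}
\varphi=\frac1{32}\sum_{t=1}^{16}\one\big[\lfloor32\varphi\rfloor\ge t\big]+\sum_{j\ge6}2^{-j}\varphi_j .
\end{equation}
For $g=\rd_{2^j}(f)$ we have $\min\{g,2^j-g\}=\lfloor2^j\varphi\rfloor$. In particular, $\rd_{32}(f)$ determines the sixteen indicators in \eqref{eq:digits}, and it also determines $\beta$. By Lemma~\ref{lem:finite}, each of these is reproduced on $J$ by a message of size $O(K)$.

For $j\ge6$, the digit $\varphi_j$ agrees on $J$ with a function \eqref{eq:list}, for some $T\subseteq J$ with $|T|\le K$. Its index satisfies $N\le2^{7jK}$. The number $M=2^{\lceil j/2\rceil}$ is admissible in Lemma~\ref{lem:index}, because
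\[
M^{s-1}\ge2^{29jK}\ge240K\cdot2^{21jK}\ge4sN^3 .
\]
So on $J$, the digit $\varphi_j$ is a sum of at most $2^{\lceil j/2\rceil}$ Boolean functions. Each is decoded from $T$ and a further message of size $O(K)$. The decoder does not need to know $j$.

Substitute these sums into \eqref{eq:digits}. The coefficients add up to at most
\[
\frac12+\sum_{j\ge6}2^{-\lfloor j/2\rfloor}=1 .
\]
Give any remaining weight to the zero function. Only finitely many messages are involved, so we obtain a finitely supported random Boolean function $c$, decoded from a message of size $O(K)$, with $\E c=\varphi$ on $J$. Append the message for $\beta$ and output $|\beta-c|$. On $J$, its expectation is $\beta+(1-2\beta)\varphi=f$. \qed

\subsection{Proofs of Theorems~\ref{th:main}, \ref{th:labels} and~\ref{th:relative}}\label{sub:schemes}

Fix a sample $S$ and a row $f$, and suppose that functions $\ell,u$ satisfying \eqref{eq:envelope} have been sent. The decoder first makes them finite and ordered. In each column where $-\infty<\ell(y)\le u(y)<\infty$ fails, it sets both values equal to a finite one of the two, or to $0$ if neither is finite. Let $f^\circ$ be $f$ clipped to the resulting intervals $[\ell(y),u(y)]$. Every example $(y,z)$ of $S$ satisfies:
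\begin{enumerate}
\item[(i)] $z\le\ell(y)$ or $z\ge u(y)$;
\item[(ii)] $f^\circ(y)$ lies in the closed interval between $f(y)$ and $z$.
\end{enumerate}
In an unchanged column, this follows from \eqref{eq:envelope}. Suppose that $y\in J$ had $\ell(y)=-\infty$. Then all labels at $y$ exceed $f(y)$, and $u(y)$ lies between $f(y)$ and the smallest of them. So (i) and (ii) hold again. The case $u(y)=\infty$ is symmetric.

Clip all rows in the same way, and map each interval $[\ell(y),u(y)]$ increasingly and affinely onto $[0,1]$, sending degenerate intervals to $0$. The resulting matrix $\tilde A$ is known to the decoder, and $\PD(\tilde A)\le d$ by Remark~\ref{rem:order}. The row $\tilde f$ obtained from $f$ satisfies $f^\circ=\ell+(u-\ell)\tilde f$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Send $\ell,u$ by Theorem~\ref{th:envelope}. Theorem~\ref{th:rounding} for $\tilde A$ gives a random Boolean function $c$ with $\E c=\tilde f$ on $J$. Let $h=\ell+(u-\ell)c$, so that $\E h=f^\circ$ on $J$. Let $L$ be side-concave, and let $(y,z)$ be an example of $S$. By (i), $L(\cdot,z)$ is concave on $[\ell(y),u(y)]$. Jensen's inequality and (ii) give
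\[
\E L(h(y),z)\le L(f^\circ(y),z)\le L(f(y),z).
\]
Summing over $S$, we find an outcome $h$ with $L(h,S)\le L(f,S)$. By Theorem~\ref{th:cai}, its message has size $O(d^2\log^3d)$.

The decoder depends neither on $f$ nor on $L$, and only finitely many messages of this size can be drawn from $S$. One of them has the smallest loss. It is at least as good as every row, even if no row attains the infimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:labels}]
Obtain $\ell$ and $u$ by rounding $f$ down and up to $Z\cup\{\pm\infty\}$. They satisfy \eqref{eq:envelope}. Both roundings are nondecreasing maps with at most $q+1$ values. By Remark~\ref{rem:order} and Lemma~\ref{lem:finite}, functions equal to $\ell$ and $u$ on $J$ can be sent in size $O(K(d)\log q)$. Continue as in the preceding proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:relative}]
Let $q=\lceil2/\varepsilon\rceil$. For $t\in[0,1]$, the number $t'=\rd_q(t)/q$ satisfies
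\[
t'\le(1+\varepsilon)t\quad\text{and}\quad1-t'\le(1+\varepsilon)(1-t).
\]
Send $\ell,u$ by Theorem~\ref{th:envelope}. By Lemma~\ref{lem:finite}, send a function $g$ equal to $\rd_q(\tilde f)$ on $J$, in size $O(K(d)\log q)$. Output $h=\ell+(u-\ell)g/q$. The two inequalities, together with (i) and (ii), yield
\[
|h(y)-z|\le(1+\varepsilon)|f^\circ(y)-z|\le(1+\varepsilon)|f(y)-z|
\]
for every example $(y,z)$ of $S$. The size bound follows from Theorem~\ref{th:cai}.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:lower} and~\ref{th:hull}}\label{sub:negative}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $J$ be a P-shattered set of size $d\ge1$, with rows $f_\beta$ as in Remark~\ref{rem:order}. For $y\in J$ and $i\in\{0,1\}$, let $I_i(y)$ be the smallest interval containing all values $f_\beta(y)$ with $\beta(y)=i$. The intervals $I_0(y)$ and $I_1(y)$ are disjoint. Let $S_\beta$ contain, for each $y\in J$, two examples labeled by the endpoints of $I_{\beta(y)}(y)$.

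Among all real functions $h$, the absolute loss on $S_\beta$ is minimal precisely when $h(y)\in I_{\beta(y)}(y)$ for all $y\in J$. The row $f_\beta$ attains this minimum. An exact scheme must therefore use $2^d$ different messages, built from at most $4d$ examples. Its size $k$ is thus at least $1$. If $k\le d$, then
\[
2^d\le2^{k+1}(4ed/k)^k\le(16ed/k)^k ,
\]
which forces $d/k<9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hull}]
Let $X=[0,1]$, let $Y$ be the set of nondecreasing maps $[0,1]\to[0,1]$, and put $A(x,y)=y(x)$. The rows form a chain in the pointwise order, so $\PD(A)=1$. For each $k$, the matrix contains a scaled block matrix of Kleer and Simon \cite{KS}. It has rows $i\in[k]$, columns $\beta\in\{0,1\}^k$ and entries $(i-1+\beta_i)/k$.

Suppose that some $B$ and $M$ represent all rows. On these $2^k$ columns the admissible combinations form a polytope, so row $i$ equals a combination $\sum_c\alpha_{i,c}\,c$ with $\sum_c|\alpha_{i,c}|\le M$. Choose a distribution $\nu$ on the rows of $B$ with $\nu(c)\ge\sum_i|\alpha_{i,c}|/(kM)$. Two distinct columns differ by $1/k$ in some row $i$. Hence $c\sim\nu$ distinguishes them with probability at least $1/(k^2M)$.

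Draw $n=\lceil2k^3M\rceil$ independent rows from $\nu$. The probability that some pair of columns is not distinguished is at most $4^ke^{-2k}<1$. So some $n$ rows of $B$ distinguish all $2^k$ columns, and Theorem~\ref{th:vc}(1) gives
\[
2^k\le\big(\lceil2k^3M\rceil+1\big)^{\VC^*(B)}.
\]
The exponent is finite by \eqref{eq:assouad}, so this fails for large $k$.
\end{proof}

\end{document}
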